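# Almost Exact Graph Alignment on an Arbitrary Unknown Host

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when almost all of the alignment between two correlated random graphs can be recovered if their edge probabilities are arbitrary and unknown. The graphs are correlated random subgraphs of a weighted host graph on $n$ vertices, about which we assume only that its degrees lie between $d$ and $D$. Let $I$ be the mutual information carried by one host edge. A single estimator, which is not told the host, matches all but $o(n)$ vertices on every such host, provided that the expected degrees of the intersection graph diverge and
$$
dI\ \ge\ (1+\epsilon)\max\Big\{2\log d+\frac{2\log n}{d},\ \log D\Big\}.
$$
The first condition is necessary and the second is sharp: if the first holds and $dI$ is at most $1-\epsilon$ times the maximum, there is a host on which no estimator matches a positive fraction of the vertices. The thresholds for Erdős–Rényi graph alignment and for database alignment are two extreme cases of the formula.

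---

In graph alignment one observes two noisy copies of a network and must decide which vertices correspond. The sharp information-theoretic results for this problem mostly concern models in which any vertex is about as likely to be joined to any other. Networks with geometry, clusters or hubs are different, and the person aligning them rarely knows their structure.

Cullina, Kiyavash, Mittal and Poor [1] showed that strongly correlated Erdős–Rényi graphs can be almost entirely aligned exactly when the degree of their intersection diverges. We ask what replaces this criterion when the edge probabilities are arbitrary and the correlation may be weak. We find the answer, with its sharp constant, in the worst case over all hosts with a given range of degrees.

### 0.1 Related work

Pedarsani and Grossglauser introduced the correlated Erdős–Rényi model [2], and Cullina and Kiyavash found its exact recovery threshold [3]. The $k$-core alignment estimator comes from [1]. Wu, Xu and Yu proved an all-or-nothing transition at $nI=2\log n$ for the dense subsampling model [4], and Ameen and Hajek extended the converse to unequal subsampling rates [5]. Ding and Du [6] and Du [7] treated bounded intersection degree. For databases, exact alignment was studied in [8]. Almost exact alignment of databases becomes possible when a pair of records shares $\log n$ nats of information [9, 10].

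The closest work concerns inhomogeneous graphs. Rácz and Sridhar analyzed the $k$-core estimator when all edge probabilities are at most $n^{-\alpha}$ with $\alpha>1/2$, and asked whether $\alpha\le1/2$ can be allowed [11]. Vassaux gave a general sufficient condition in terms of a parameter called self-overlap, and showed that it is sharp for a class of sparse, weakly inhomogeneous models [12]. His explicit condition for almost exact recovery also needs $\alpha>1/2$. Ding, Fei and Wang gave an efficient algorithm for degrees of order at least $\log^2 n$ and correlation tending to one [13]. Random geometric graphs are treated in [14]. We know of no earlier sharp threshold for almost exact recovery that allows arbitrary structure and edge probabilities of constant order.

Several of our tools are borrowed. Testing each vertex separately and summing the tests over misaligned vertices is the method of [1]. Lifted matchings, their cycle–path decomposition, and the converse based on isolated vertices are from [1, 3]. Dividing an edge between its endpoints is reminiscent of the balanced loads in [6, 7, 12]. We also use a generalized Hölder inequality in the spirit of Finner [15], small connected dominating sets [16], and the standard comparison of the planted signal with a posterior sample, as in [17].

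## 1 Model

### 1.1 Notation

Let $V=[n]$. For an injection $\sigma$ and a pair $e=\{u,v\}$, write $\sigma e=\{\sigma u,\sigma v\}$. We identify a graph with its edge set and with its edge indicator function. Logarithms are natural, $\log0=-\infty$, and $0^0=1$. Parameters may depend on $n$, except for the constants $\kappa$ and $\epsilon$ below. "With high probability" (whp) means with probability $1-o(1)$.

### 1.2 Correlated graphs

Let $p=(p_{xy})$ be a distribution on $\{0,1\}^2$, with $q_a=p_{10}+p_{11}$ and $q_b=p_{01}+p_{11}$. Throughout we assume that
$$
p_{11}>q_aq_b\qquad\text{and}\qquad q_a,q_b\le1-\kappa
$$
for a constant $\kappa>0$. Let $L(x,y)$ be the ratio of $p_{xy}$ to the product of its marginals. The mutual information of $p$ is $I=\mathbb E_p\log L$.

**Definition 1.** A *host* is a function $f:\binom V2\to[0,1]$. The degree of $v$ is $D_v=\sum_uf_{uv}$. Let $F$ be the random graph that contains each pair $e$ independently with probability $f_e$. For $e\in F$ draw $(X_e,Y_e)\sim p$ independently, and for $e\notin F$ set $X_e=Y_e=0$. Let $\mu$ be an independent uniform permutation of $V$. The observed graphs are $G_a(e)=X_e$ and $G_b(\mu e)=Y_e$.

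The host $f\equiv1$ gives the model of [1]. A $\{0,1\}$-valued host gives two correlated percolations on a fixed graph.

The definition also contains the inhomogeneous model of [11, 12]. There, a parent graph has independent edges with arbitrary probabilities $P_e\le r<1$, and each observed graph keeps each parent edge with probability $s$. This is the case $f=P/r$, $p_{11}=rs^2$, $q_a=q_b=rs$.

### 1.3 Estimating a planted alignment

An estimator $\hat\mu$ achieves *almost exact recovery* if the expected number of $v$ with $\hat\mu(v)\ne\mu(v)$ is $o(n)$. We consider all hosts with $d\le D_v\le D$ for every $v$, and put
$$
\lambda=dp_{11},\qquad J=dI,\qquad T=\max\Big\{2\log d+\frac{2\log n}{d},\ \log D\Big\}.
$$
The *aligned intersection* of a permutation $\sigma$ is the graph $H_\sigma=\{e:G_a(e)=G_b(\sigma e)=1\}$. Write $H=H_\mu$. Every vertex has expected degree at least $\lambda$ in $H$.

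### 1.4 Certified alignments

Fix $\epsilon\in(0,1]$ and set
$$
\eta=\epsilon/20,\quad k=\eta\lambda/4,\quad M=\lceil\log d\rceil,\quad K=M^3,\quad m_1=(1-\eta)d,\quad m_2=Md .
$$
We estimate $D_v$ by $\Delta_v=\max\{d,\deg_{G_a}(v)/q_a\}$. Call $v$ *heavy* if $\Delta_v>Kd$, and *light* otherwise. The share of the pair $\{v,u\}$ credited to $v$ is
$$
w(v,u)=\begin{cases}1&\text{if $v$ is light and $u$ is heavy,}\\ 1/2&\text{otherwise.}\end{cases}\tag{1}
$$

The log-likelihood of an alignment involves pairs of $F$ that appear in neither graph, so it cannot be computed. We use a corrected version:
$$
g(x)=\Big(\frac x{q_a}-1\Big)\log L(0,0),\qquad \psi(x,y)=\log L(x,y)+g(x).
$$
Then $\psi(0,0)=0$, $\mathbb E_pg=0$ and $\mathbb E_p\psi=I$. Positive correlation gives $\psi(0,1)\le0$. The *score* of $v$ under $\sigma$ is
$$
S_v(\sigma)=\sum_{u\ne v}w(v,u)\,\psi\big(G_a(\{v,u\}),G_b(\{\sigma v,\sigma u\})\big).
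$$

**Definition 2.** A permutation $\sigma$ *certifies* $v$ if $v$ has degree at least $k$ in $H_\sigma$ and is of one of the following types. Here $C$ is the component of $v$ in $H_\sigma$.

1. $v$ is light, $S_v(\sigma)\ge(1-\eta)\Delta_vI/2$, $|C|\ge m_1$, and at least $k$ neighbors $u$ of $v$ in $H_\sigma$ satisfy $\deg_{G_b}(\sigma u)\le4Kdq_b$.
2. $v$ is light, $S_v(\sigma)\ge(1-\eta)\Delta_vI$, and $|C|\ge m_2$.
3. $v$ is heavy, $S_v(\sigma)\ge(1-\eta)\Delta_vI/2$, and $|C|\ge m_2$.

The *certified alignment estimator* returns any permutation that certifies the largest number of vertices.

The estimator uses $p$, $d$ and $\epsilon$, and nothing else about the host. It takes exponential time.

### 1.5 Results

**Theorem 1 (Achievability).** *Suppose that*
$$
dp_{11}\to\infty,\tag{2}
$$
$$
dI\ge(1+\epsilon)T.\tag{3}
$$
*Then the certified alignment estimator achieves almost exact recovery, uniformly over all hosts with degrees in $[d,D]$.*

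The proof is in Section 2.

**Theorem 2 (Converse).** *Let $d\le D\le n-1$ be integers with $d\to\infty$. There is a $\{0,1\}$-valued host with degrees in $[d,(1+o(1))D]$ for which the following hold, even if the estimator knows the host.*

*(a) If $dp_{11}=O(1)$, every estimator makes $\Omega(n)$ errors in expectation.*

*(b) If $dp_{11}\to\infty$ and $dI\le(1-\epsilon)T$, every estimator matches only $o(n)$ vertices correctly in expectation.*

The proof is in Section 3. Thus (2) and (3) describe the minimax threshold. A particular host may be easier than the worst one.

Each term of $T$ comes from a symmetry that a host can have. The term $2\log d$ comes from permuting the vertices of a clique, and $2(\log n)/d$ from permuting disjoint cliques. The factor $2$ appears because each edge serves two endpoints. The term $\log D$ comes from permuting the common neighbors of $d$ hubs, which is database alignment. Theorem 1 says that no host, and no mixture of these features, is harder.

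If the intersection graph has large components, $n$ disappears from the condition.

**Theorem 3 (Large components).** *Assume (2) and $dI\ge(1+\epsilon)\max\{2\log d,\log D\}$. Consider hosts with degrees in $[d,D]$ for which, whp, all but $o(n)$ vertices lie in components of $H$ of size at least $\log n$. Then the certified alignment estimator with $m_1=m_2=\log n$ achieves almost exact recovery.*

Here $d$ may grow arbitrarily slowly.

### 1.6 Special cases

*Erdős–Rényi graphs.* For $d=n-1$ the conditions are $np_{11}\to\infty$ and $nI\ge(2+\epsilon)\log n$. This covers every $p$ allowed in Section 1.2.

*Polynomially small edge probabilities.* In the inhomogeneous subsampling model, (10) below gives $J\ge\lambda(\log(1/r)-1)$, while $T\le3\log n$. So if $\max_eP_e\le n^{-\alpha}$ for any fixed $\alpha>0$, almost exact recovery is possible as soon as $s^2\min_v\sum_uP_{uv}\to\infty$. For almost exact recovery, this removes the restriction $\alpha>1/2$ of [11, 12].

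*Hosts without large hubs.* If $d\ge\log n$ and $D\le d^2$, then $T=(2+o(1))\log d$. This is the threshold of an Erdős–Rényi graph on only $d$ vertices. If instead $p$ is fixed, then all $d$-regular hosts become alignable at degree $d=(1+o(1))\sqrt{2(\log n)/I}$.

*No bound on the maximum degree.* For $D=n-1$ we have $T=(1+o(1))\max\{2\log d,\log n\}$. The hardest instance is a database when $d<\sqrt n$, and is clique-like when $d>\sqrt n$.

*Errors are unavoidable.* The estimator of [1] outputs no wrong pairs, whereas we allow $o(n)$. The stronger guarantee is impossible in our generality. Fix $p$ with positive entries and take disjoint cliques with $d=\lceil C\sqrt{\log n}\rceil$. Theorem 1 applies when $C$ is large. Reveal which cliques correspond, so that the posterior is a product over cliques. A transposition within a clique changes the likelihood by a factor $e^{O(d)}$, so any proposed pair is wrong with posterior probability at least $e^{-O(d)}$. An output of $\Omega(n)$ pairs meets $\Omega(n/d)$ cliques, and so contains an error whp.

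### 1.7 Proof outline

We first show that the true alignment certifies almost every vertex. The main task is to show that every permutation that does so is nearly correct.

A union bound over all permutations would cost $\log n$ per vertex, which can be far larger than $J$. However, a permutation with large components in $H_\sigma$ maps large connected subgraphs of $F$ into $F$. It can therefore be described by local moves. A vertex of type 1 costs about $\log d+(\log n)/d$ to describe and must score about $J/2$. A vertex of type 2 costs about $\log D$ and must score about $J$. Lemma 4 establishes these costs, and Lemma 5 supplies its main hypothesis.

The scores are dependent, especially along short cycles of $\sigma$. Lemma 3 shows that omitting one suitably chosen vertex from each cycle controls their exponential moment. The image of an omitted vertex is determined by the rest of its cycle, so it also costs nothing to describe. This cancellation gives the sharp constant.

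For the converse we use hosts with large automorphism groups. Lemma 3 then shows that a sample from the posterior has almost no pairs in common with the truth.

## 2 Achievability

We prove Theorems 1 and 3 together, for an arbitrary sequence of hosts. Certification commutes with relabeling $G_b$, and our bounds apply to every maximizer. We may therefore take $\mu$ to be the identity, so that $G_a=X$ and $G_b=Y$.

Let $\zeta=(\log n)/m_1$ for Theorem 1 and $\zeta=0$ for Theorem 3. In both cases $J,k,m_1\to\infty$, and
$$
\log K=o(J),\qquad \frac{\log n}{m_1}=O(J),\qquad\frac{\log n}{m_2}=o(J).\tag{4}
$$
Since $1/(1+\epsilon)\le1-10\eta$, we also have
$$
\log d+\zeta\le(1-9\eta)J/2,\qquad\log D\le(1-10\eta)J.\tag{5}
$$

### 2.1 The true alignment

Let $\Lambda=\max_{x,y}L(x,y)$. The first lemma uses only the assumptions of Section 1.2.

**Lemma 1.** *We have $\log\Lambda=O(1+J/\lambda)$ and $d\,\mathbb E_p[(\log L)^2+g^2]=O(J+J^2/\lambda)$.*

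The proof is in Appendix A.

Call $F$ *tame* if $\sum_{u:\deg_F(u)>2D}\deg_F(u)^2\le n$. The correction $g$ contributes
$$
R_v=\sum_{u:\{v,u\}\in F}w(v,u)\,g(X_{vu})
$$
to the score on the pairs of $F$. This does not depend on the alignment. We define two exceptional sets.

- $B_a$ consists of the vertices $v$ with $R_v>\eta\Delta_vI/2$, together with the light vertices with $\deg_F(v)>8Kd$.
- $B_b$ consists of the vertices adjacent in $G_b$ to some $x$ with $\deg_{G_b}(x)\le4Kdq_b$ and $\deg_F(x)>8Kd$.

**Lemma 2.** *Whp the identity certifies $n-o(n)$ vertices, $|B_a|+|B_b|=o(n)$, and $F$ is tame.*

The proof is in Appendix B.

### 2.2 Lifted matchings

From now on we condition on $F$. For $U\subseteq V$ and an injection $\sigma:U\to V$, let $F_\sigma$ be the graph on $U$ whose edges are the $e\in F$ with $\sigma e\in F$. Define $H_\sigma$ on $U$ as before, so that $H_\sigma\subseteq F_\sigma$. The map $\sigma$ decomposes into paths and cycles, and fixed points count as cycles.

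Fix a set $A\subseteq V$. In this subsection, "heavy" means "in $A$", and $w$ is defined from $A$ by (1). Put $Y^\sigma_e=Y_{\sigma e}$ if $e\subseteq U$, and $Y^\sigma_e=0$ otherwise. For $v\in U$ let
$$
\ell_v(\sigma)=\sum_{u:\{v,u\}\in F}w(v,u)\log L(X_{vu},Y^\sigma_{vu}).
$$

**Definition 3.** A set $N\subseteq U$ *breaks* $\sigma$ if every cycle of $\sigma$ has a vertex outside $N$, and every cycle containing a light vertex has a light vertex outside $N$.

**Lemma 3.** *If $N$ breaks $\sigma$, then*
$$
\mathbb E\exp\Big(\sum_{v\in N\setminus A}\ell_v(\sigma)\Big)\le\Lambda^{n/2}\qquad\text{and}\qquad\mathbb E\exp\Big(\sum_{v\in N\cap A}\ell_v(\sigma)\Big)\le\Lambda^{n/2}.
$$

*Proof.* Both expectations have the form $\mathbb E\prod_{e\in F}L_e^{\theta_e}$, where $L_e=L(X_e,Y_e^\sigma)$. We have $0\le\theta_e\le1$, because if one endpoint contributes $1$, then the other does not appear in the same sum.

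Draw an arrow $e\to\sigma e$ for each $e\in F_\sigma$. This divides the edges of $F$ into paths and cycles, and the corresponding products are independent.

Consider a path $e_1\to\dots\to e_j$. The variable $Y_{e_1}$ does not occur in its product. For either value of $y$ and any $\theta\in[0,1]$, Jensen's inequality gives $\mathbb E\,L(X_{e_1},y)^\theta\le1$. Integrating out $e_1,e_2,\dots$ in turn shows that the product has expectation at most $1$.

Next consider a cycle $e_1\to\dots\to e_j\to e_1$, with factors $L_i^{\theta_i}$. Suppose that
$$
\sum_i(1-\theta_i)\ge1.\tag{6}
$$
Choose $t_i\in[0,1-\theta_i]$ with $\sum_it_i=1$. Put $\theta_i'=\theta_i/(1-t_i)\in[0,1]$, taking $\theta_i'=0$ if $t_i=1$. Then
$$
\prod_iL_i^{\theta_i}=\prod_r\Big(\prod_{i\ne r}L_i^{\theta'_i}\Big)^{t_r}.
$$
Each inner product runs along a path and has expectation at most $1$. By Hölder's inequality, so does the whole product.

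It remains to check (6). Let $e_1=\{v,u\}$. Then $\sigma^j$ either swaps $v$ and $u$ or fixes both. If it swaps them, each $e_i$ joins two opposite vertices of an even cycle of $\sigma$. There are at most $n/2$ such pairs in total, and we bound each of their factors by $\Lambda$.

Otherwise, as $i$ runs from $0$ to $j-1$, each coordinate of $(\sigma^iv,\sigma^iu)$ passes through its whole cycle of $\sigma$. We treat the two sums separately.

- In the sum over $N\cap A$, each endpoint contributes at most $1/2$. Each coordinate leaves $N$ at least once, so (6) holds.
- In the sum over $N\setminus A$, all exponents vanish unless one of the two vertex cycles has a light vertex. In that case we may suppose that $\sigma^iv$ is light and outside $N$. If $\sigma^iu$ is heavy or outside $N$, this edge has exponent $0$. If not, it has exponent $1/2$, and the cycle of $u$ has a light vertex $\sigma^{i'}u\notin N$ with $i'\ne i$. That second edge has exponent at most $1/2$. In either case (6) holds. ∎

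### 2.3 Counting matchings

Call $\sigma:U\to V$ *admissible* if every component of $F_\sigma$ has at least $m_1$ vertices. A component is *small* if it has fewer than $m_2$ vertices, and *large* otherwise. Order the components with the large ones first, and within each class by their least vertex. In the setting of Theorem 3 there are no small components.

A neighbor $u$ of $v$ in $F_\sigma$ is an *anchor* of $v$. It is a *low anchor* if $\deg_F(\sigma u)\le8Kd$. Set $\tau=de^{-\eta J}$, and fix a sequence $\delta_n\to0$.

**Definition 4.** A *labeling* consists of a set $A\subseteq V$ and disjoint sets $B,Z,N_1,N_2,N_3\subseteq V$ with $|B|\le\delta_nn$, $(N_1\cup N_2)\cap A=\varnothing$ and $N_3\subseteq A$. Write $N=N_1\cup N_2\cup N_3$ and $U=B\cup Z\cup N$.

For $\sigma:U\to V$, let $P_v$ be the set of low anchors of $v$ if $v\in N_1$, and the set of all its anchors otherwise. An admissible $\sigma$ *fits* the labeling if the following hold.

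- (F1) No small component meets $N_2\cup N_3$.
- (F2) Every $v\in U\setminus B$ has $|P_v|\ge k$. Every $v\in N_1\cup N_2$ has $|P_v|\ge\tau$ and $\deg_F(v)\le8Kd$.
- (F3) The vertices of $Z$ lie on distinct cycles of $\sigma$. If $z\in Z$ lies in a small component, its cycle meets no later component.
- (F4) $N$ breaks $\sigma$.

There are at most $12^n$ labelings.

**Lemma 4.** *Let $F$ be tame. There are $e^{O(nJ)}$ admissible injections. The number that fit a given labeling is at most*
$$
\exp\Big((\log d+\zeta+\eta J)|N_1|+(\log D+\eta J)|N_2|+2(\log D)|N_3|+o(nJ)\Big).
$$

*Proof.* We give a random procedure that knows only $F$ and the labeling. We show that it outputs each fitting $\sigma$ with probability at least the reciprocal of the stated bound.

Fix a fitting $\sigma$. We first construct a set $W$ of $o(n)$ vertices, on which we can afford to be wasteful.

Sample each vertex of $U$ with probability $\xi=1/\min\{\sqrt k,M\}$. Say that $v\in U\setminus B$ *fails* if fewer than $\xi|P_v|/2$ elements of $P_v$ are sampled. By Chebyshev's inequality this has probability at most $4/\sqrt k$. Fix an outcome in which only $o(n)$ vertices are sampled or fail.

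For each small component $C$ that meets $Z$, choose $z_C\in C\cap Z$. Let $z'_C$ be the first of $\sigma z_C,\sigma^2z_C,\dots$ that lies in $C$.

Let $W_0$ consist of $B$, the sampled and failed vertices, the least vertex of every component, and all the $z_C$ and $z_C'$. There are at most $n/m_1$ components, so $|W_0|=o(n)$. Every vertex of $U\setminus W_0$ has an $F_\sigma$-neighbor in $W_0$. If a dominating set of a connected graph is disconnected, two of its pieces are at distance at most three. So by adding at most $2|W_0|$ vertices we obtain a set $W$, of size $o(n)$, that meets each component in a connected set.

The procedure has five steps.

1. Guess which vertices lie in $W$ and which are least in their components. For the latter, guess whether the component is small and whether it meets $Z$.

2. For each component $C$, guess a spanning tree of $F_\sigma[W\cap C]$ by a depth-first walk from its least vertex. At each move, a fair coin decides whether to retreat or to advance to a uniformly random $F$-neighbor.

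3. For each $v\in N\setminus W$, choose a uniformly random $F$-neighbor as its parent. This succeeds if the parent lies in $P_v\cap W$.

4. Process the components in order. For each $C$, first find the image of one vertex of $W\cap C$, as follows.
   - If $C$ is large or avoids $Z$, guess the image of its least vertex uniformly in $V$.
   - Otherwise, guess $z_C$ and $z_C'$ in $W\cap C$. Start at $z_C'$ and move to the preimage under $\sigma$ for as long as a preimage is known. By (F3), the vertices of the cycle strictly between $z_C$ and $z_C'$ lie in earlier components and outside $Z$, so their images are known. The image of $z_C$ is not yet known. The walk therefore stops exactly at $\sigma z_C$.

   Then spread along the tree, and from parents to the vertices of $(N\cap C)\setminus W$. Each new image is guessed as a uniformly random $F$-neighbor of the image of the preceding vertex.

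5. Each remaining $z\in Z$ is the only vertex of its cycle whose image is unknown. Close the cycle.

We now add up the costs, where the cost of a choice is the negative logarithm of its success probability.

Step 1 and the coins cost $O(n)$.

Choosing a prescribed neighbor of $x$ costs $\log\deg_F(x)$. On a successful run, each ordered pair of adjacent vertices is chosen at most once in steps 2–3 and at most once in step 4. As $F$ is tame, we may charge at most $\log(2D)$ for each choice, at a total extra cost of $2n$. The neighbor choices for vertices of $W$ therefore cost $o(nJ)$.

For $v\in(N_1\cup N_2)\setminus W$, step 3 succeeds with probability at least $\xi\tau/(16Kd)=e^{-\eta J-o(J)}$. The image of $v$ then costs at most $\log(8Kd)=\log d+o(J)$ if $v\in N_1$, and at most $\log(2D)$ if $v\in N_2$. For $v\in N_3\setminus W$, the two choices cost at most $2\log(2D)$.

It remains to pay for the first image in each component.

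- The large components cost at most $(n/m_2)\log n=o(nJ)$.
- The small components that meet $Z$, if there are any, cost at most $2(n/m_1)\log m_2=o(nJ)$.
- The other small components lie in $N_1\cup B$ by (F1). They cost at most $\zeta(|N_1|+|B|)=\zeta|N_1|+o(nJ)$.

Summing gives the second claim.

For the first claim, guess $U$, take $W=U$, and guess one image in every component uniformly in $V$. The cost is $O(n\log D)+(n/m_1)\log n$, which is $O(nJ)$ by (4) and (5). ∎

Condition (F2) asks for $\tau$ anchors, whereas a certificate exhibits only $k$. The next lemma closes this gap. Call $v\in U$ *thin* if $\sigma v\ne v$ and either its set of anchors or its set of low anchors has fewer than $\tau$ elements, at least $k$ of which are adjacent to $v$ in $H_\sigma$.

**Lemma 5.** *Let $F$ be tame. Whp every admissible $\sigma$ has fewer than $n/\sqrt k$ thin vertices.*

The proof is in Appendix C.

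*Proof of Theorems 1 and 3.* Work on the events of Lemmas 2 and 5. The estimate $\hat\mu$ certifies at least as many vertices as the identity, hence $n-o(n)$. Assign one valid type to each certified vertex.

Let $U$ be the union of the components of $H_{\hat\mu}$ with at least $m_1$ vertices, and let $\sigma$ be the restriction of $\hat\mu$ to $U$. Then $U$ contains all certified vertices and $\sigma$ is admissible.

*Constructing a labeling.* Let $A$ be the set of heavy vertices. Let $B_0$ consist of the vertices of $U$ that are uncertified, thin, in $B_a$, or mapped into $B_b$. For each cycle of $\sigma$ that meets $B_0$, add one of its light vertices if it has any. Call the resulting set $B$. Then $|B|\le2|B_0|\le\delta_nn$ for a suitable deterministic $\delta_n\to0$.

From each cycle that avoids $B$, put one vertex into $Z$. If the cycle meets a small component, take a vertex in the last such component. That vertex is certified, so it has type 1 and is light. Otherwise take any vertex of the cycle, a light one if possible. Divide the rest of $U$ into $N_1,N_2,N_3$ by type.

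Conditions (F1), (F3) and (F4) hold by construction. For (F2), every certified vertex has at least $k$ neighbors in $H_\sigma$. If $v\in N_1$, then $\sigma v\notin B_b$, so the neighbors specified in its certificate are low anchors. Vertices of $N_1\cup N_2$ are neither fixed nor thin, so $|P_v|\ge\tau$. They are light and outside $B_a$, so $\deg_F(v)\le8Kd$. Thus $\sigma$ fits the labeling.

*Comparing scores.* For $v\in U$ we claim that $S_v(\hat\mu)\le\ell_v(\sigma)+R_v$. A pair outside $F$ contributes a multiple of $\psi(0,y)\le0$ to the score. A pair from $v$ to $V\setminus U$ is not in $H_{\hat\mu}$, so replacing its $G_b$-value by $0$ cannot decrease $\psi$. This proves the claim.

Since $N$ avoids $B_a$, it follows that
$$
\ell_v(\sigma)\ge(1-2\eta)\cdot\begin{cases}J/2&v\in N_1,\\ J&v\in N_2,\\ KJ/2&v\in N_3.\end{cases}\tag{7}
$$

*The union bound.* Now fix a labeling and a fitting $\sigma$. Given $F$, these are deterministic objects. Lemma 3, Hölder's inequality and Lemma 1 give
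$$
\mathbb E\exp\Big((1-\eta)\sum_{v\in N\setminus A}\ell_v(\sigma)+\eta\sum_{v\in N\cap A}\ell_v(\sigma)\Big)\le\Lambda^{n/2}=e^{o(nJ)}.
$$
As $K\to\infty$, Markov's inequality bounds the probability of (7) by
$$
\exp\Big(-(1-3\eta)\tfrac J2|N_1|-(1-3\eta)J|N_2|-3J|N_3|+o(nJ)\Big).
$$
By Lemma 4 and (5), the number of fitting $\sigma$ is at most
$$
\exp\Big((1-7\eta)\tfrac J2|N_1|+(1-9\eta)J|N_2|+2J|N_3|+o(nJ)\Big).
$$
Fix $\beta>0$. The probability that (7) holds for some labeling with $|N|\ge\beta n$ and some fitting $\sigma$ is at most
$$
12^n\exp(-2\eta\beta nJ+o(nJ))=o(1).
$$
So whp the labeling built from $\hat\mu$ has $|N|<\beta n$.

A vertex of $Z$ that is not fixed shares its cycle with a vertex of $N$. Hence $\hat\mu$ makes at most $|V\setminus U|+|B|+2|N|\le2\beta n+o(n)$ errors. Since $\beta$ is arbitrary, the theorems follow. ∎

## 3 Converse

We first construct the extremal hosts.

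**Lemma 6.** *Under the assumptions of Theorem 2, there is a graph $F$ with degrees in $[d,(1+o(1))D]$, a set $V_0$ of $n_0=n-o(n)$ vertices of degree $(1+o(1))d$, a group $\Gamma$ of automorphisms fixing every vertex outside $V_0$, and a number $h\to\infty$, such that:*

1. *Every vertex of $V_0$ is moved by a transposition in $\Gamma$.*
2. *$\log|\Gamma|\ge(1-o(1))nh$, and for every $c$, at most $e^{(n_0-c)h+O(n)}$ elements of $\Gamma$ have $c$ cycles on $V_0$.*
3. *Either no edge leaves $V_0$ and $T=(2+o(1))h$, or every edge has exactly one end in $V_0$ and $T=h$.*

*Proof.* A permutation is determined by the set of least elements of its cycles together with the images of all other points. So if each of $m$ points has at most $b$ possible images, at most $2^mb^{m-c}$ permutations have $c$ cycles. We use this bound and Stirling's formula in three cases.

*Case 1: $T=\log D$.* Then $d\le\sqrt D$. Split $V$ into groups with sizes between $D/3$ and $D$. In each group, choose $d$ hubs and join each of them to every non-hub of the group. Let $V_0$ be the set of non-hubs, let $\Gamma$ permute them within groups, and take $h=\log D$.

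*Case 2: $T>\log D$ and $d>\log n$.* Then $T=(2+o(1))\log d$. Split $V_0=V$ into blocks of size $(1+o(1))d/\log d$, with sizes differing by at most one. Arrange the blocks on a circle. Join two vertices when their blocks are at distance at most $j$, where $j$ is least such that all degrees are at least $d$. The degrees agree up to a factor $1+o(1)$, and raising $j$ by one adds $o(d)$ to each. So all degrees are $(1+o(1))d$. Let $\Gamma$ permute vertices within blocks, and let $h$ be the logarithm of the largest block size.

*Case 3: $T>\log D$ and $d\le\log n$.* Split $V$ into $a$ cliques of size $d+1$ and at most $d$ cliques of size $d+2$. Let $V_0$ be the union of the former, and let $\Gamma$ permute these cliques and the vertices within them. Take $h=\log(d+1)+(\log n)/(d+1)$. Then $|\Gamma|=a!\,((d+1)!)^a=e^{(1-o(1))nh}$.

An element with $c$ cycles on $V_0$ has at least $c/(d+1)$ cycles on the set of cliques. So there are at most $e^{O(n)}n^{(n_0-c)/(d+1)}$ choices for its action on cliques. Given that action, there are at most $2^n(d+1)^{n_0-c}$ choices for the element. ∎

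*Proof of Theorem 2.* Use the host of Lemma 6 and reveal the coset $\mu\Gamma$, which can only help the estimator. After relabeling $G_b$, we may assume that $\mu$ is uniform on $\Gamma$.

*(a)* Let $G_a$ and $G_b$ have $x$ and $y$ edges. The likelihood of $\sigma\in\Gamma$ with $|H_\sigma|=t$ is
$$
p_{11}^t\,p_{10}^{x-t}\,p_{01}^{y-t}\,p_{00}^{|F|-x-y+t}.
$$
Take $v\in V_0$ and a transposition $(v\,v')\in\Gamma$. Since $dp_{11}=O(1)$, both $v$ and $v'$ are isolated in $H$ with probability at least some constant $c_0>0$.

On this event, replacing $\mu$ by $\mu\circ(v\,v')$ does not decrease $t$. If $p_{10}p_{01}>0$, positive correlation makes the likelihood increasing in $t$. If $p_{10}p_{01}=0$, then $t$ was already maximal and is unchanged. In both cases the posterior probability does not decrease.

The replacement is injective and changes the image of $v$. Therefore
$$
\Pr[v,v'\text{ isolated in }H,\ \hat\mu(v)=\mu(v)]\le\Pr[\hat\mu(v)\ne\mu(v)].
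$$
It follows that $\Pr[\hat\mu(v)\neq\mu(v)]\ge c_0/2$ for every $v\in V_0$.

*(b)* Define $\ell_v(\sigma)$ as in Section 2.2, with $U=V$, $A=V\setminus V_0$, and $G_b$ in place of $Y$. By part 3 of Lemma 6, the posterior probability of $\sigma\in\Gamma$ is proportional to
$$
\mathcal L(\sigma)=\prod_{e\in F:\,e\cap V_0\ne\varnothing}L(G_a(e),G_b(\sigma e))=\exp\Big(\sum_{v\in V_0}\ell_v(\sigma)\Big).
$$
The average of $\mathcal L$ over $\Gamma$ is the likelihood ratio of the observations on these edges against independent graphs with the same marginals. Under the true law, a likelihood ratio is below $1/n$ with probability at most $1/n$. So whp
$$
\sum_{\sigma\in\Gamma}\mathcal L(\sigma)\ge|\Gamma|/n\ge e^{nh-o(nh)}.\tag{8}
$$

Let $J_0=J/2$ in the first alternative of part 3, and $J_0=J$ in the second. Then $J_0\le(1-\epsilon/2)h$ for large $n$. Since $J=O(h)$ and $\lambda\to\infty$, Lemma 1 gives $\log\Lambda=o(h)$. It also shows that, for $v\in V_0$, $\ell_v(\mu)$ has variance $o(h^2)$. Its mean is $(1+o(1))J_0$.

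Call $\sigma$ *typical* if $\sum_{v\in V_0}|\ell_v(\sigma)-J_0|\le\delta_nnh$. If $\delta_n\to0$ slowly enough, then $\mu$ is typical whp. Let $\mu'$ be a sample from the posterior. It has the same joint law with the observations as $\mu$, so it too is typical whp.

Fix $\beta>0$ and, by symmetry, condition on $\mu$ being the identity. Suppose $\sigma$ fixes at least $\beta n$ vertices of $V_0$. Then it has $c\ge\beta n$ cycles on $V_0$. Deleting one vertex of each from $V_0$ leaves a set $N$ that breaks $\sigma$. If $\sigma$ is typical, the deleted vertices contribute at most $cJ_0+o(nh)$ to $\log\mathcal L(\sigma)$. Lemma 3 therefore gives
$$
\mathbb E\big[\mathcal L(\sigma)\mathbf 1\{\sigma\text{ typical}\}\big]\le e^{cJ_0+o(nh)}.
$$
By part 2 of Lemma 6, the sum of these expectations over all such $\sigma$ is at most
$$
\sum_{c\ge\beta n}e^{(n_0-c)h+cJ_0+o(nh)}\le e^{nh-\beta\epsilon nh/2+o(nh)}.\tag{9}
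$$
By (8), (9) and Markov's inequality, whp $\mu'$ agrees with $\mu$ on fewer than $\beta n$ vertices of $V_0$.

Let $\pi_v(y)$ be the posterior probability that $\mu(v)=y$. The expected number of agreements between $\mu'$ and $\mu$ is $\mathbb E\sum_{v,y}\pi_v(y)^2$, and we have shown that this is $o(n)$. By the Cauchy–Schwarz inequality, the expected number of correct matches of any estimator is
$$
\mathbb E\sum_v\pi_v(\hat\mu(v))\le\Big(n\,\mathbb E\sum_{v,y}\pi_v(y)^2\Big)^{1/2}=o(n).\qquad∎
$$

## A Proof of Lemma 1

Let $Q$ be the product of the marginals of $p$, and let $\phi(t)=t\log t-t+1\ge0$. Then $I=\mathbb E_Q\phi(L)$. Keeping only the term $(1,1)$ gives
$$
I\ge p_{11}(\log L(1,1)-1).\tag{10}
$$
Positive correlation gives $L(0,1),L(1,0)\le1$, and $L(0,0)\le1/(1-q_b)\le1/\kappa$. Since $I/p_{11}=J/\lambda$, we obtain $\log\Lambda=O(1+J/\lambda)$.

There is an absolute constant $C$ such that
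$$
t\log^2t\le C\phi(t)(1+\max\{0,\log t\})\qquad\text{for all }t\ge0,
$$
because the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. Hence
$$
\mathbb E_p(\log L)^2=\mathbb E_Q[L\log^2L]\le CI(1+\log\Lambda).
$$

Finally, let $\gamma=p_{11}-q_aq_b$. Then $L(0,0)=1+\gamma/((1-q_a)(1-q_b))$, so $0\le\log L(0,0)\le\gamma/\kappa^2$. Pinsker's inequality for the law of $Y$ given $X=1$ gives $I\ge2q_a(\gamma/q_a)^2$. Therefore
$$
\mathbb E_pg^2\le\frac{(\log L(0,0))^2}{q_a}\le \frac{I}{2\kappa^4}.\qquad∎
$$

## B Proof of Lemma 2

All estimates about a single vertex below are uniform in the vertex. Markov's inequality turns them into statements about all but $o(n)$ vertices.

### B.1 Degrees

We have $dq_a,dq_b\ge\lambda\to\infty$. By Chebyshev's inequality, each of the following holds whp for a given $u$, also after one other vertex is deleted:

- $\Delta_u=(1+o(1))D_u$;
- $\deg_H(u)\ge k$;
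- if $D_u\le2Kd$, then $\deg_{G_b}(u)\le4Kdq_b-1$.

The Chernoff bound gives $\Pr[\deg_F(u)\ge x]\le e^{-x/6}$ for $x\ge2D$. So $\mathbb E[\deg_F(u)^2;\deg_F(u)>2D]=o(1)$, and $F$ is tame whp.

Given $\deg_F(x)>8Kd$, the probability that $\deg_{G_b}(x)\le4Kdq_b$ is at most $e^{-Kdq_b}$. Thus $\mathbb E|B_b|\le n\cdot4Kdq_b\,e^{-Kdq_b}=o(n)$. In the same way, a vertex with $\deg_F(v)>8Kd$ is light with probability $o(1)$.

### B.2 Components

The edges of $H$ are independent, with probabilities $f_ep_{11}$. We prove three claims about the component $C(v)$ of $v$ in $H$.

*(i) Whp $|C(v)|\ge(1-\eta)d$, also after at most two other vertices are deleted.*

Explore the component one vertex at a time. While fewer than $(1-\eta)d$ vertices have been found, the current vertex has weight at least $\eta d-2$ to undiscovered vertices, because $f\le1$. It therefore has at least two new neighbors with conditional probability $1-o(1)$. A branching process with two children with probability $1-o(1)$, and none otherwise, survives whp.

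*(ii) If $D_v\ge Kd/3$, then whp $|C(v)|\ge Md$, also after one other vertex is deleted.*

Reveal $H-v$. Let $C_1,C_2,\dots$ be its components of size at least $d/2$, and let $a_i=\sum_{u\in C_i}f_{vu}\le|C_i|$. By (i) and Markov's inequality, whp $\sum_ia_i\ge D_v/2$. The vertex $v$ is joined to the $C_i$ independently, with probabilities at least $1-e^{-p_{11}a_i}$.

If some $a_i\ge Md$, then whp $v$ is joined to that $C_i$, and we are done. Otherwise concavity gives $1-e^{-p_{11}a_i}\ge a_i/(2Md)$. The expected number of components joined to $v$ is then at least $D_v/(4Md)\ge M^2/12$. Whp at least $2M$ are joined, which proves the claim.

*(iii) If $v$ has weight at least $d/2$ to vertices $u$ with $D_u>2Kd$, then whp $|C(v)|\ge Md$.*

Whp $v$ has such a neighbor $u$ in $H$. Choose it using only the pairs at $v$, and apply (ii) to $u$ in $H-v$.

### B.3 Scores

Let $\chi$ be $\psi$ or $g$, and put $\chi_u=\mathbf 1\{\{v,u\}\in F\}\,\chi(X_{vu},Y_{vu})$. Then $\sum_uw(v,u)\chi_u$ equals $S_v(\mathrm{id})$ or $R_v$ respectively. Lemma 1 gives $\mathbb E_p\chi^2=o(dI^2)$.

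Suppose weights $w'_u\in[0,1]$ are independent of the pairs at $v$. Given these weights, $\sum_u w'_u\chi_u$ has variance at most $D_v\mathbb E_p\chi^2=o(D_v^2I^2)$. So whp
$$
\sum_uw'_u\chi_u=(\mathbb E_p\chi)\sum_uf_{vu}w_u'+o(D_vI).\tag{11}
$$

On the event that $v$ is heavy, we use $w_u'=1/2$. On the event that $v$ is light, we use $w'_u=1$ if $\deg_{G_a-v}(u)>Kdq_a$, and $w_u'=1/2$ otherwise. Then $w(v,u)\ne w_u'$ requires both $X_{vu}=1$ and $\deg_{G_a-v}(u)=t$, where $t=\lfloor Kdq_a\rfloor$.

The second event is independent of the pair $\{v,u\}$, and it has probability $O(t^{-1/2})$. If the mean of this degree is at most $t/2$, that follows from Chebyshev's inequality. Otherwise its variance is at least $\kappa t/2$, and a sum of independent Bernoulli variables with variance $s^2$ has point probabilities $O(1/s)$.

Since $\mathbb E_p[|\chi|X]\le(q_a\mathbb E_p\chi^2)^{1/2}$, replacing $w$ by $w'$ changes the sum by an amount whose expected absolute value is
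$$
O\big(D_v(\mathbb E_p\chi^2/d)^{1/2}\big)=o(D_vI).
$$
So (11) holds with $w(v,u)$ on the left. Taking $\chi=g$ gives $R_v=o(D_vI)$ whp. Together with B.1, this shows that $|B_a|=o(n)$ whp. Taking $\chi=\psi$ gives $S_v(\mathrm{id})\ge(1-o(1))D_vI/2$ whp.

### B.4 Certification

For Theorem 3, the conditions on component size hold for all but $o(n)$ vertices by assumption. For Theorem 1 we use B.2.

If $D_v\le Kd/2$, then whp $v$ is light. If $D_v>Kd/2$, then by (ii) and B.3 the probability that $v$ is heavy but not of type 3 is $o(1)$.

It remains to consider the event that $v$ is light. Let $a_v$ be the total weight from $v$ to vertices $u$ with $D_u\le2Kd$.

Suppose $a_v\ge\eta d/2$. Whp $v$ has $(1+o(1))a_vp_{11}\ge(2-o(1))k$ neighbors in $H$ among these vertices. By B.1, the expected number of them with $\deg_{G_b}(u)>4Kdq_b$ is $o(a_vp_{11})$. With (i) and B.3, this shows that $v$ is of type 1, except with probability $o(1)$.

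Suppose $a_v<\eta d/2$. Each $u$ with $D_u>2Kd$ has $w_u'=1$ whp. By Markov's inequality, whp $\sum_uf_{vu}w'_u\ge(1-\eta/2-o(1))D_v$. By (11) and (iii), $v$ is of type 2, except with probability $o(1)$. ∎

## C Proof of Lemma 5

Fix an admissible $\sigma$ and a set $Q$ of at least $n/\sqrt k$ vertices not fixed by $\sigma$. For each $v\in Q$, fix one of its two anchor sets, and assume that this set has fewer than $\tau$ elements. Let $\mathcal E$ be the set of pairs joining a vertex of $Q$ to an element of its chosen set. Then $|\mathcal E|\le\tau|Q|$.

If these sets witness that all vertices of $Q$ are thin, at least $k|Q|/2$ pairs of $\mathcal E$ lie in $H_\sigma$. A pair of $\mathcal E$ with $\sigma e=e$ has the form $\{v,\sigma v\}$ with $v\in Q$, so there are at most $|Q|$ of them. For large $n$, at least $k|Q|/3$ of the other pairs lie in $H_\sigma$.

Color those other pairs with three colors, so that $e$ and $\sigma e$ never share a color. Within a color class, the variables $X_eY_{\sigma e}$ are independent and have mean $q_aq_b\le p_{11}$. The probability that some class contains $k|Q|/9$ edges of $H_\sigma$ is at most
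$$
3\Big(\frac{9e\tau p_{11}}k\Big)^{k|Q|/9}=3\Big(\frac{36e}\eta e^{-\eta J}\Big)^{k|Q|/9}\le3\exp\Big(-\frac{\eta\sqrt k}{18}\,nJ\Big).
$$
By Lemma 4 there are $e^{O(nJ)}$ choices of $\sigma$, and there are at most $3^n$ choices of $Q$ and the anchor sets. Since $k\to\infty$, a union bound completes the proof. ∎
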